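\documentclass[journal]{IEEEtran}

\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{defn}{Definition}

\newcommand{\E}{{\mathbb E}}
\newcommand{\GG}{{\mathcal G}}
\newcommand{\VV}{{\mathcal V}}
\newcommand{\EE}{{\mathcal E}}
\newcommand{\DD}{{\mathcal D}}
\newcommand{\NN}{{\mathcal N}}
\newcommand{\HH}{{\mathcal H}}
\newcommand{\luni}{\lambda_{\mathrm{uni}}}
\newcommand{\lmul}{\lambda_{\mathrm{mul}}}
\newcommand{\lcut}{\lambda_{\mathrm{cut}}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\cost}{\mathrm{cost}}

\begin{document}
\title{The Price of Multicast in Undirected Computing Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that a source can serve any one of $k$ destinations at rate $\lambda$. In an undirected communication network, it can then multicast to all of them at rate $\lambda/2$. We ask what remains of this guarantee when packets must be processed by a chain of $M$ service functions on their way. We show that no constant fraction survives, even on a tree, and we determine the worst-case loss for a single commodity, including its leading constant. Let $\Gamma$ be the ratio of the final size of the flow to its smallest size along the chain. As $M$, $k$ and $\Gamma$ all grow, the worst-case ratio of the smallest unicast capacity to the multicast capacity is $(1+o(1))\,m\,\psi((\log_2 k)/m)$, where $m=\min\{M,\ln\Gamma/\ln\ln\Gamma\}$ and $\psi$ linearly interpolates the points $(\log_2\Delta,1-1/\Delta)$, $\Delta=1,2,\dots$. In terms of each parameter alone, the worst case is asymptotic to $M$, to $\frac12\log_2k$, and to $\ln\Gamma/\ln\ln\Gamma$. The formula is unchanged for symmetric full-duplex links, and when the multicast capacity is replaced by its network coding cut-set bound. With one-way links, the loss can be of order $\sqrt k$ even for the cut-set bound.
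\end{abstract}

\section{Introduction}

Many streams are transformed inside the network before they reach their audience. A live video may be decoded, enhanced and rendered at different servers, and then shown to many viewers. Zhang, Sinha, Llorca, Tulino and Modiano \cite{ucnc} modeled such services as chains of functions that consume computation resources and change the size of the flow. They characterized the capacity region for unicast and multicast traffic, and showed that their Universal Computing Network Control (UCNC) policy supports every rate in its interior.

Their experiments compare multicast with sending a separate stream to every destination. There is a second natural benchmark: the rate at which the worst-placed destination could be served if it were the \emph{only} one. We call the ratio of this rate to the multicast capacity the \emph{price of multicast}. It measures how far destinations that want the same content can get in each other's way. It also tells an operator how much can be inferred from unicast capacities, which are given by small linear programs.

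For {\bf communication networks}, the price is a small constant. With network coding, it equals one in every directed network \cite{acly}. In undirected networks, it is at most two without any coding \cite{lll}, and on a tree it is one. Neither the size of the network nor the number of destinations matters.

For {\bf computing networks}, earlier work has concentrated on algorithms. Maximum unicast flows with processing were studied in \cite{cnrz,sallam}. Low-cost embeddings of multicast service chains were studied in \cite{xu,kuo,alhussein}. Dynamic control was developed further for multicast chains in \cite{cai}, and for service graphs in \cite{dag}. To our knowledge, the price of multicast has not been studied in this setting. The only general bound we know is the number of destinations, obtained by time sharing among unicast solutions. The theorem of \cite{lll} does not apply, because processing is a one-way operation even when all links are undirected.

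In this paper, we determine the worst-case price of a single multicast commodity in the undirected model of \cite[Section VII-A]{ucnc}. It depends on the number $M$ of functions, the number $k$ of destinations, and the expansion $\Gamma$ of the chain. We obtain the following results.
\begin{itemize}
\item We construct tree networks with an unbounded price. Flow expansion forces each function to be repeated in many parts of the network, and the repetitions compete for the same processors. The construction also limits the cut-set bound that governs network coding.
\item We prove an upper bound for all undirected networks and all chains, with arbitrary computation requirements, scaling factors and function locations. The price is bounded whenever any one of $M$, $k$ and $\Gamma$ is bounded. When all three grow, at any relative speed, the upper and lower bounds agree up to a factor $1+o(1)$.
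\item We show that the asymptotic formula persists for two-way links with any fixed asymmetry. It fails for one-way links, where the price can be of order $\sqrt k$ even for the cut-set bound.
\end{itemize}

The upper bound uses several known tools: the duality between packing Steiner trees and finding cheap ones \cite{jms,ac}, the moat-growing method \cite{akr,gw}, geometric rounding of rates as in multirate multicast \cite{cns}, heavy paths \cite{st}, and an inequality between entropy and guessing error \cite{fm}. The new step is to let the cut capacities met by the growing moats decide where each part of the chain is executed. The resulting computation can then be charged to the unicast flows with almost no loss.

Section \ref{sc:model} describes the model, and Section \ref{sc:price} states the main theorem. Sections \ref{sc:lower} and \ref{sc:upper} give the lower and upper bounds. Section \ref{sc:ext} treats other link models, and Section \ref{sc:concl} concludes. Proofs are collected in the Appendix.

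\section{System Model}\label{sc:model}
We use the model of \cite{ucnc} with one commodity. Throughout, $\log$ denotes the base-two logarithm.

\subsection{Computing network model}
The network is a finite undirected graph $\GG=(\VV,\EE)$. Link $e$ has transmission capacity $\mu_e\ge0$, shared by its two directions. Node $u$ has processing capacity $\mu_u\ge0$, shared by the functions that it runs. Links and nodes are both called \emph{resources}. For $S\subseteq\VV$, let $\partial S$ be the set of links with exactly one end in $S$, and let $\mu(\partial S)$ be their total capacity.

\subsection{Service model}
The service applies functions $1,\dots,M$ in order. Function $i$ can run at the nodes of a set $\NN_i\subseteq\VV$. For each unit of input, it uses $r_i>0$ units of computation and produces $\xi_i>0$ units of output. A packet is at \emph{stage} $i$ once the first $i$ functions have been applied. Per unit of source flow, the size of stage $i$ and the work of function $i$ are
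\[
w_i=\xi_1\cdots\xi_i,\qquad x_i=r_iw_{i-1},
\]
with $w_0=1$. The \emph{expansion} of the chain is
\[
\Gamma=\frac{w_M}{\min_{0\le i\le M}w_i}\ge1 .
\]
The sizes $w_i$ need not be monotone.

\subsection{Traffic model}
Packets enter at a source $s$ at stage $0$. They must reach every node of a destination set $\DD$, with $|\DD|=k$, at stage $M$. They may be duplicated at any node and at any stage. All rates are measured in units of source flow.

\section{Capacities and the price of multicast}\label{sc:price}

\subsection{Layered graph}
The layered graph has a vertex $(u,i)$ for every node $u$ and stage $i$. Each of its arcs uses one resource and has a size.
\begin{enumerate}
\item A link $e=\{u,v\}$ gives arcs $(u,i)\to(v,i)$ and $(v,i)\to(u,i)$ in every layer $i$. They use $e$ and have size $w_i$.
\item A node $u\in\NN_i$ gives a processing arc $(u,i-1)\to(u,i)$. It uses $u$ and has size $x_i$.
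\end{enumerate}
A \emph{service chain path} to $d$ is a directed path from $(s,0)$ to $(d,M)$. A \emph{service chain Steiner tree} is an arborescence rooted at $(s,0)$ that contains $(d,M)$ for all $d\in\DD$. An assignment of nonnegative rates to arcs is \emph{feasible} if, at every resource, the sum of rate times size over its arcs is at most its capacity.

\subsection{Three capacities}
The \emph{multicast capacity} $\lmul$ is the largest total rate of a feasible fractional packing of service chain Steiner trees. This is the capacity characterized in \cite[Sections III-C and VII-A]{ucnc}. The unicast capacity of $d$ is defined in the same way with service chain paths to $d$. Let $\luni$ be the smallest unicast capacity over $d\in\DD$. We always assume $\luni>0$.

The \emph{cut-set bound} $\lcut$ is the largest $\lambda$ for which one feasible assignment gives total rate at least $\lambda$ to every directed cut separating $(s,0)$ from some $(d,M)$, $d\in\DD$. By \cite{acly}, this would be the capacity if coded packets could use every arc, including the processing arcs. Every tree crosses every such cut, so together with the max-flow min-cut theorem we get
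\[
\lmul\le\lcut\le\luni .
\]

\begin{defn}
The price of multicast is $\luni/\lmul$. Let $\Pi(M,k,\Gamma)$ be its supremum over all undirected instances with at most $M$ functions, at most $k$ destinations, and expansion at most $\Gamma$. Let $\Pi_{\mathrm{cut}}(M,k,\Gamma)$ be the corresponding supremum of $\luni/\lcut$. The value $\infty$ means that a parameter is unrestricted.
\end{defn}

\subsection{Worst-case price}
Let $\psi:[0,\infty)\to[0,1)$ be the function that satisfies
\[
\psi(\log\Delta)=1-1/\Delta,\qquad \Delta=1,2,\dots,
\]
and is linear between these points. Its slopes $1/(\Delta(\Delta+1)\log(1+1/\Delta))$ are positive and decreasing, so $\psi$ is increasing and concave. For real $m>0$, put
\begin{equation}\label{eq:F}
F(m,k)=m\,\psi\Big(\frac{\log k}{m}\Big),
\end{equation}
and let $F(0,k)=0$. As $m$ increases, $F(m,k)$ is nondecreasing and $F(m,k)/m$ is nonincreasing. Moreover,
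\begin{equation}\label{eq:Fbounds}
\tfrac12\min\{m,\log k\}\le F(m,k)\le\min\{m,\tfrac12\log k\}.
\end{equation}
In particular, $F(m,k)=\frac12\log k$ for $m\ge\log k$.

\begin{thm}\label{th:main}
(a) For all integers $M,k\ge1$, with $F=F(M,k)$,
\begin{align*}
F-\tfrac12&\le\Pi_{\mathrm{cut}}(M,k,\infty)\\
&\le\Pi(M,k,\infty)\le F+8\sqrt{F+1}+18 .
\end{align*}
(b) As $\min\{M,k,\Gamma\}\to\infty$, both $\Pi(M,k,\Gamma)$ and $\Pi_{\mathrm{cut}}(M,k,\Gamma)$ equal
\[
(1+o(1))\,F\Big(\min\Big\{M,\frac{\ln\Gamma}{\ln\ln\Gamma}\Big\},\,k\Big).
\]
\end{thm}

Appendix \ref{ap:main} derives the theorem from the bounds of the next two sections. Leaving two parameters unrestricted gives
\begin{gather*}
\Pi(M,\infty,\infty)\sim M,\qquad \Pi(\infty,k,\infty)\sim\tfrac12\log k,\\
\Pi(\infty,\infty,\Gamma)\sim\frac{\ln\Gamma}{\ln\ln\Gamma}.
\end{gather*}

\section{Tree networks with a high price}\label{sc:lower}

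Consider first a source joined to two destinations, each of which has just enough processing capacity for one of two functions. Suppose that the output of the second function is too large for the links. A single destination is served at full rate: it lets the other destination run the first function, and runs the second itself. Under multicast, both must run the second function, and one of them must still run the first. Three units of work then fall on two processors, and the rate drops to $2/3$. We repeat this effect at every depth of a tree.

Fix $\xi>1$, an integer $h\ge1$, and integers $\Delta_1,\dots,\Delta_{h-1}\ge2$.
\begin{enumerate}
\item The network is a tree rooted at $s$, which has depth $1$. A node of depth $i<h$ has $\Delta_i$ children. Let $n_i$ be the number of nodes of depth $i$.
\item The destinations are the $n_h$ leaves. Each has processing capacity $1/n_h$ and can run every function. No other node processes packets.
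\item The chain has $h$ functions, with $w_i=\xi^i$. The requirements $r_i$ are chosen so that $x_i=1/n_i-1/n_{i+1}$ for $i<h$, and $x_h=1/n_h$.
\item The link above a node of depth $i\ge2$ has capacity $2w_{i-1}$.
\end{enumerate}
Define
\begin{equation}\label{eq:A}
A=\sum_{i=1}^hn_ix_i=1+\sum_{i=1}^{h-1}\Big(1-\frac1{\Delta_i}\Big).
\end{equation}

\begin{thm}\label{th:lower}
This network has $\luni\ge1$ and $\lcut\le1/A+2/\xi$. For any integers $m,k\ge1$, the tree can be chosen, independently of $\xi$, so that $h\le m$, $n_h\le k$, and $F(m,k)-\frac12\le A\le m$.
\end{thm}

The proof is in Appendix \ref{ap:lower}. For large $\xi$, the factor two of communication networks already fails for short chains. Three functions and nine destinations give $A=7/3$. Four functions and $1000$ destinations give $A=3.7$.

\section{From unicast flows to multicast trees}\label{sc:upper}

We now show that no undirected network is asymptotically worse than these trees.

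\subsection{Reduction to one cheap tree}
Scale all capacities so that $\luni=1$, and discard the nodes not connected to $s$. Each $d\in\DD$ then has a random service chain path $P_d$ whose expected load on every resource is at most its capacity.

Give each resource $\rho$ a weight $q_\rho\ge0$. The \emph{cost} of an arc is its size times the weight of its resource. These are the costs used by UCNC when $q$ is the vector of virtual queue lengths. Let
\[
Z=\sum_\rho\mu_\rho q_\rho .
\]
By linear programming duality, $\lmul$ is the minimum of $Z$ over the weights for which every service chain Steiner tree costs at least one. To prove that the price is at most $C$, it therefore suffices to find, for every $q$, a tree of cost at most $CZ$. By continuity, we may assume that all weights are positive.

Let $\dist$ be the distance in $\GG$ under the link lengths $q_e$. Let $Z(S)$ be the sum of $\mu_\rho q_\rho$ over the nodes of $S$ and the links with both ends in $S$.

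\subsection{Checkpoints and blocks}
Fix $B\ge2$ and $0<\epsilon<1$. Let $L=\lceil\log_B\Gamma\rceil$. For $0\le j\le L$, define
\[
\theta_j=B^j\min_iw_i,\qquad c_j=\max\{i:w_i\le\theta_j\}.
\]
We call the stages $c_0\le\dots\le c_L=M$ \emph{checkpoints}. Stage $c_j$ has size at most $\theta_j$, and every later stage has size greater than $\theta_j$.

An index $j\ge1$ is \emph{proper} if $c_{j-1}<c_j$. There are at most
\[
m=\min\{M,L\}
\]
proper indices. For proper $j$, \emph{block} $j$ consists of the processing arcs of functions $c_{j-1}+1,\dots,c_j$, and the link arcs in the layers strictly between $c_{j-1}$ and $c_j$. Different blocks are disjoint. The arcs of $P_d$ in block $j$ form a subpath $P_d[j]$ from layer $c_{j-1}$ to layer $c_j$. A subpath \emph{lies in} $S$ if all its vertices are copies of nodes of $S$.

The first lemma states that a narrow cut confines a block.

\begin{lem}\label{lem:local}
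Let $j$ be proper, let $d\in S\cap\DD$, and suppose that $\mu(\partial S)\le\epsilon\theta_{j-1}$. Then $P_d[j]$ lies in $S$ with probability at least $1-\epsilon$.
\end{lem}
\begin{proof}
The first two vertices of $P_d[j]$ are copies of the same node. Hence, if $P_d[j]$ does not lie in $S$, then $P_d$ visits some $(u,i)$ with $u\notin S$ and $i>c_{j-1}$. It later crosses $\partial S$ on an arc of size greater than $\theta_{j-1}$. The expected load on $\partial S$ is at most $\mu(\partial S)$, so this has probability at most $\epsilon$.
\end{proof}

\subsection{Construction of the tree}
Algorithm \ref{alg:grow} builds a set $\HH$ of arcs. It maintains a partition of $\DD$ into \emph{clusters}. At time $t\ge0$, cluster $K$ has a \emph{level} $\ell(K)\in\{0,\dots,L\}$ and a \emph{region}
\[
S_K(t)=\{u\in\VV:\dist(u,K)\le t\}.
\]
Time here is only a parameter of the construction.

\begin{algorithm}[h]
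\caption{Cluster growth.}\label{alg:grow}
Start with $t=0$, $\HH=\emptyset$, and singleton clusters of level $L$. Increase $t$ continuously. At each time, apply Step 1 as long as possible, and then Step 2 as long as possible. Go to Step 3 as soon as only one cluster is left.
\begin{enumerate}
\item {\bf Merge.} Suppose that distinct clusters $K,K'$ are at distance $2t$, with $\ell(K)\ge\ell(K')$. Add a shortest path between them, in both directions, in each of the layers $c_0,\dots,c_{\ell(K)}$. Replace them by $K\cup K'$, with level $\ell(K')$.
\item {\bf Drop.} Suppose that $\ell(K)=j\ge1$ and $\mu(\partial S_K(t))\le\epsilon\theta_{j-1}$. Set $\ell(K)=j-1$. If $j$ is proper, add a \emph{segment}: a realization of $P_d[j]$, for some $d\in K$, that lies in $S_K(t)$. If it runs from $(u,c_{j-1})$ to $(v,c_j)$, also add a shortest path from $K$ to $u$ in layer $c_{j-1}$, and one from $v$ to $K$ in layer $c_j$.
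\item {\bf Connect the source.} Let $j$ be the level of the last cluster. Take any $d\in\DD$ and a cheapest realization of $P_d$. Add its arcs until it reaches layer $c_j$, and add its remaining links in layer $c_j$.
\end{enumerate}
\end{algorithm}

Lemma \ref{lem:local} guarantees that a segment exists in Step 2 for every choice of $d\in K$. This choice does not affect the clusters or their levels, so it can be made after the whole run is known. We call the shortest paths added in Steps 1 and 2 \emph{connectors}.

\emph{Interpretation of the levels: }
A cluster of level $j$ can serve all its destinations once any one of them receives stage $c_j$. When its boundary becomes too narrow to import that stage, it takes over the preceding block of functions and asks for a smaller stage.

\begin{lem}\label{lem:feasible}
The final set $\HH$ contains a service chain Steiner tree.
\end{lem}

\begin{lem}\label{lem:connect}
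The connectors have total cost at most $8BZ/\epsilon$.
\end{lem}

\emph{Choice of the segments: }
Nested regions execute different blocks. If their segments come from the same destination, that destination's unicast flow pays for all of them together. A resource is thus charged again only when the chosen destination changes. An entropy argument bounds the average number of changes, and this is where $F$ appears.

\begin{lem}\label{lem:segments}
The segments can be chosen with total cost at most $(1+F(m,k))Z/(1-\epsilon)$.
\end{lem}

The three lemmas are proved in Appendices \ref{ap:feasible}--\ref{ap:segments}. Together they give the upper bound.

\begin{thm}\label{th:upper}
Consider any undirected instance with $M$ functions, $k$ destinations, and expansion $\Gamma$. For every $B\ge2$, with $m=\min\{M,\lceil\log_B\Gamma\rceil\}$,
\[
\frac{\luni}{\lmul}\le1+\Big(\sqrt{1+F(m,k)}+\sqrt{8B}\Big)^2 .
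\]
\end{thm}
\begin{proof}
The expected cost of $P_d$ is at most $Z$. Moving a link arc from a layer after $c_j$ to layer $c_j$ lowers its size, so Step 3 costs at most $Z$. By Lemmas \ref{lem:feasible}--\ref{lem:segments}, there is a tree of cost at most
\[
\Big(1+\frac{1+F(m,k)}{1-\epsilon}+\frac{8B}{\epsilon}\Big)Z .
\]
Take $\epsilon=\sqrt{8B}\big/\big(\sqrt{1+F(m,k)}+\sqrt{8B}\big)$.
\end{proof}

With $B=2$, the price is $O(1+\min\{M,\log k,\log\Gamma\})$. In particular, it is bounded by an absolute constant if no function expands the flow, however long the chain is.

\section{Extensions}\label{sc:ext}

\subsection{Full-duplex and asymmetric links}
Suppose that the two directions of a link are separate resources, with $\mu_{uv}\le\beta\mu_{vu}$ for all ordered pairs. The case $\beta=1$ is the one simulated in \cite{ucnc}.

\begin{Proposition}
In this model, Theorem \ref{th:upper} holds with $8\beta B$ in place of $8B$. For every fixed $\beta\ge1$, Theorem \ref{th:main}(b) holds unchanged.
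\end{Proposition}
\begin{proof}
For $e=\{u,v\}$, put $q_e=q_{uv}+q_{vu}$ and $\mu_e=\max\{\mu_{uv},\mu_{vu}\}$. Use these values for $\dist$ and $\mu(\partial S)$, and define $Z$ and $Z(S)$ with the actual directed resources. The expected load crossing $\partial S$ in one direction is still at most $\mu(\partial S)$, which is all that the proofs use. A path within a layer still costs at most its length times the size of that layer. The only change is that $\sum_e\mu_eq_e\le\beta Z$, which multiplies the bound of Lemma \ref{lem:connect} by $\beta$.

For the lower bound, give both directions of each tree link the capacity in Section \ref{sc:lower}. The proofs in Appendices \ref{ap:lower} and \ref{ap:main} then apply to part (b) as written.
\end{proof}

\subsection{One-way links}
In a directed communication network, $\lcut=\luni$. One might therefore hope that the logarithmic bound extends to directed computing networks, at least for $\lcut$. It does not.

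\begin{Proposition}\label{prop:directed}
For every $k\ge3$ and $\delta>0$, there is a directed computing network with $k$ destinations, and a service chain depending on $k$ and $\delta$, such that $\luni\ge1$ and $\lcut\le\sqrt{2/k}+\delta$.
\end{Proposition}

The construction is in Appendix \ref{ap:directed}. We do not know whether the order $\sqrt k$ is the worst possible.

\section{Conclusion}\label{sc:concl}
In a computing network, destinations that request the same content can compete for processors. We determined the asymptotic worst-case cost of this competition for one commodity in an undirected network. A large price requires a long chain, many destinations and a large expansion at the same time, and trees are asymptotically the worst networks. Our upper bound is loose for small parameters. It remains open whether the $O(\sqrt F)$ term in Theorem \ref{th:main}(a) can be replaced by a constant.

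\section{Appendix}

\subsection{Capacities of the tree networks}\label{ap:lower}
\emph{Proof of Theorem \ref{th:lower}:}
Write $T(v)$ for the subtree rooted at $v$.

\emph{Unicast traffic: }
Let $s=v_1,\dots,v_h=d$ be the path to a destination. For each $i<h$, a packet that is at $v_i$ at stage $i-1$ goes to a uniformly random leaf of $T(v_i)\setminus T(v_{i+1})$. It is processed there by function $i$, returns to $v_i$, and moves to $v_{i+1}$. Function $h$ runs at $d$.

The leaves used for function $i$ have total capacity exactly $x_i$, and different functions use disjoint sets of leaves. The link above $v_j$ carries load $w_{j-1}$. Any other link, above a node of depth $j$, is used for only one value of $i$, and $i\le j-1$. Its load is at most $w_{i-1}+w_i\le2w_{j-1}$. Hence $\luni\ge1$.

\emph{Multicast traffic: }
Take a feasible assignment that satisfies the cut conditions at rate $\lambda$. For a node $v$ of depth $i$, consider
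\[
U=\{(u,l):u\in T(v),\ l\ge i\}.
\]
This set contains a destination at stage $h$ and does not contain $(s,0)$. The arcs entering it are the arcs of function $i$ in $T(v)$ and, if $i\ge2$, the copies of the link above $v$ in layers $l\ge i$. The latter have total rate at most $2w_{i-1}/w_i=2/\xi$. Thus function $i$ runs at rate at least $\lambda-2/\xi$ in each of $n_i$ disjoint subtrees. The total processing capacity is one, so
\[
(\lambda-2/\xi)\sum_{i=1}^hn_ix_i\le1 .
\]
This gives $\lcut\le1/A+2/\xi$.

\emph{Choice of the degrees: }
For $m=1$, take $h=1$, so that $A=1$. For $m\ge2$, let $\Delta=\lfloor k^{1/(m-1)}\rfloor$, and write
\[
\frac{\log k}{m-1}=(1-\alpha)\log\Delta+\alpha\log(\Delta+1),\quad0\le\alpha<1 .
\]
Take $m-1$ degrees, of which $\lfloor\alpha(m-1)\rfloor$ equal $\Delta+1$ and the others equal $\Delta$. Their product is at most $k$. Delete the degrees equal to one, which contribute nothing to \eqref{eq:A}. The rounding loses at most $1/\Delta-1/(\Delta+1)\le\frac12$, so
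\[
F(m-1,k)+\tfrac12\le A\le m .
\]
Finally, $F(m,k)\le\frac m{m-1}F(m-1,k)\le F(m-1,k)+1$. \hfill$\square$

\subsection{Every destination is served}\label{ap:feasible}
\emph{Proof of Lemma \ref{lem:feasible}:}
We show that every cluster $K$, of level $\ell$, has the following properties in $\HH$ for all $d,d'\in K$.
\begin{enumerate}
\item[(I1)] For $j\le\ell$, vertex $(d,c_j)$ reaches $(d',c_j)$.
\item[(I2)] For $j\ge\ell$, vertex $(d,c_\ell)$ reaches $(d',c_j)$.
\end{enumerate}
Both are trivial for a singleton of level $L$.

\emph{Merge: }
Let $K$ and $K'$ have levels $\ell\ge\ell'$, and let the connectors join $b\in K$ to $b'\in K'$. Property (I1) for the union follows from (I1) for the two parts. In particular, $(d,c_{\ell'})$ reaches $(b',c_{\ell'})$ for every $d\in K\cup K'$. By (I2) for $K'$, it then reaches $(d',c_j)$ for all $d'\in K'$ and $j\ge\ell'$.

For $\ell'\le j\le\ell$, a connector leads from $(b',c_j)$ to $(b,c_j)$, and (I1) for $K$ leads on to all of $K$ in that layer. For $j>\ell$, apply (I2) for $K$ from $(b,c_\ell)$. This proves (I2) for the union.

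\emph{Drop: }
Suppose that the level falls from $\ell$ to $\ell-1$. Property (I1) persists, and it gives the case $j=\ell-1$ of the new (I2). If $\ell$ is not proper, the other cases are unchanged. If $\ell$ is proper, then (I1), the two connectors and the segment lead from $(d,c_{\ell-1})$ to a destination of $K$ in layer $c_\ell$. The old (I2) now gives the cases $j\ge\ell$.

Step 3 joins $(s,0)$ to $(d,c_\ell)$, where $\ell$ is the level of the final cluster $\DD$. By (I2) with $j=L$, every $(d',M)$ is reachable from $(s,0)$. \hfill$\square$

\subsection{Cost of the connectors}\label{ap:connect}
\emph{Proof of Lemma \ref{lem:connect}:}
After the merges at time $t$, distinct clusters are more than $2t$ apart, so their regions are disjoint. We first recall the moat-packing inequality \cite{akr,gw},
\begin{equation}\label{eq:moat}
\int\sum_K\mu(\partial S_K(t))\,dt\le\sum_e\mu_eq_e\le Z ,
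\end{equation}
where the integral is over the run of the algorithm.

To verify it, let $e=\{u,v\}$, with $t_1=\dist(u,\DD)\le t_2=\dist(v,\DD)$. Put $t_3=(t_1+t_2+q_e)/2$, which is at least $t_2$. The link lies on no region boundary before $t_1$, on at most one before $t_2$, and on at most two at any time. From $t_3$ on, the destinations nearest to $u$ and $v$ are in one cluster, whose region contains both ends of $e$. The link therefore contributes at most $\mu_e(t_2-t_1+2(t_3-t_2))=\mu_eq_e$.

Next, between events every cluster satisfies
\begin{equation}\label{eq:afford}
\theta_{\ell(K)}\le(B/\epsilon)\,\mu(\partial S_K(t)).
\end{equation}
For $\ell(K)\ge1$, this holds because Step 2 does not apply. For $\ell(K)=0$, note that another cluster exists. The region thus contains one destination and excludes another, and so it separates one of them from $s$. The unit flow to that destination gives $\mu(\partial S_K(t))\ge\min_iw_i=\theta_0$.

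Consider the potential
\[
\Psi=t\sum_K\theta_{\ell(K)} .
\]
It starts at zero and is never negative. By \eqref{eq:moat} and \eqref{eq:afford}, its total increase between events is at most $BZ/\epsilon$.

A merge whose larger level is $j$ lowers $\Psi$ by $t\theta_j$. Its connectors cost at most
\[
2\cdot2t\,(\theta_0+\dots+\theta_j)\le8t\theta_j .
\]
A drop from level $j$ lowers $\Psi$ by $t(\theta_j-\theta_{j-1})\ge t\theta_j/2$. Its connectors have length at most $t$, so they cost at most $t(\theta_{j-1}+\theta_j)\le2t\theta_j$. In both cases, the cost is at most eight times the decrease of $\Psi$. Summing over the events proves the lemma. \hfill$\square$

\subsection{Cost of the segments}\label{ap:segments}
We need the following inequality; see \cite{fm}. For every finite probability vector $p$, with entropy $H(p)$ in bits,
\begin{equation}\label{eq:entropy}
1-\max_ip_i\le\psi(H(p)).
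\end{equation}
For completeness, sort $p$ in decreasing order and pad it with zeros. Then $p$ is the mixture of the uniform distributions on $\{1,\dots,\Delta\}$ with weights $\alpha_\Delta=\Delta(p_\Delta-p_{\Delta+1})$. Since $\psi$ is concave and increasing, and $H$ is concave,
\begin{align*}
1-p_1&=\sum_\Delta\alpha_\Delta\psi(\log\Delta)\\
&\le\psi\Big(\sum_\Delta\alpha_\Delta\log\Delta\Big)\le\psi(H(p)).
\end{align*}

\begin{lem}\label{lem:forest}
Consider a rooted forest with at most $k$ leaves, and at most $m$ vertices on every root-to-leaf path. Let each vertex $a$ have a weight $z_a\ge0$ that is at least the total weight of its children. Let the roots have total weight at most $Z$. Then the vertices can be partitioned into downward paths, each ending at a leaf, whose top vertices have total weight at most $(1+F(m,k))Z$.
\end{lem}
\begin{proof}
We may assume that the forest is nonempty and $Z=1$. Working from the roots down, increase the weights until those of the roots sum to one and every internal vertex has exactly the total weight of its children. It suffices to prove the bound for the new weights. Now $z_a$ is the probability that a random leaf, drawn according to its weight, is in the subtree of $a$.

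Continue each path into a child of largest weight. For an internal vertex $a$ with $z_a>0$, let $p^a$ be the conditional distribution of the child that leads to the random leaf. In the following sums, $a$ ranges over these vertices. By \eqref{eq:entropy}, the top vertices have total weight
\[
1+\sum_az_a\big(1-\max_ip^a_i\big)\le1+\sum_az_a\psi(H(p^a)).
\]
The depth bound gives $\sum_az_a\le m$. By the chain rule, $\sum_az_aH(p^a)$ is at most the entropy of the random leaf, and hence at most $\log k$. Apply Jensen's inequality with weights $z_a/m$, placing the remaining weight at the point $0$. It gives
\[
\sum_az_a\psi(H(p^a))\le m\,\psi\Big(\frac{\log k}m\Big)=F(m,k).\qedhere
\]
\end{proof}

\emph{Proof of Lemma \ref{lem:segments}:}
Consider the drops that add a segment. For such a drop $a$, let $K_a$ be its cluster, $S_a$ its region, and $j_a$ the proper level that it leaves. Its \emph{parent} is the next such drop whose cluster contains $K_a$, if there is one. This defines a forest. Since clusters only grow, the ancestors of $a$ are exactly the later such drops whose clusters contain $K_a$.

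From a child to its parent, the cluster and the region can only grow, and $j_a$ strictly decreases. A root-to-leaf path therefore has at most $m$ vertices.

Suppose that $a$ precedes $b$ and that $b$ is not an ancestor of $a$. When $b$ occurs, $K_a$ is contained in a cluster other than $K_b$. The region of that cluster contains $S_a$ and is disjoint from $S_b$. Thus incomparable drops have disjoint regions. Each region contains a destination, so the forest has at most $k$ leaves. It also follows that the weights $z_a=Z(S_a)$ satisfy the hypotheses of Lemma \ref{lem:forest}.

Take the partition given by that lemma. Let $R$ be one of its paths, and let $S$ be the region of its top vertex. Choose $d$ in the cluster of its bottom vertex, so that $d\in K_a$ for every $a\in R$. For each $a\in R$, choose as its segment a cheapest realization of $P_d[j_a]$ that lies in $S_a$. By Lemma \ref{lem:local}, this segment costs at most
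\[
\frac1{1-\epsilon}\,\E\Big[\cost(P_d[j_a])\,1\{P_d[j_a]\text{ lies in }S_a\}\Big].
\]
The blocks $j_a$, $a\in R$, are distinct, so the sum of these expressions counts each arc of $P_d$ at most once. Every counted arc uses a resource inside $S$. The expected load of $P_d$ on each resource is at most its capacity, so the segments of $R$ cost at most $Z(S)/(1-\epsilon)$ in total. Summing over the paths of the partition completes the proof. \hfill$\square$

\subsection{The two bounds match}\label{ap:main}
\emph{Proof of Theorem \ref{th:main}:}
We have $\Pi_{\mathrm{cut}}\le\Pi$ because $\lmul\le\lcut$. For part (a), apply Theorem \ref{th:lower} with $m=M$ and $\xi\to\infty$. Then apply Theorem \ref{th:upper} with $B=2$, using that $F$ is nondecreasing in both arguments.

For part (b), let $g=\ln\Gamma/\ln\ln\Gamma$, $m^*=\min\{M,g\}$, and $f=F(m^*,k)$. By \eqref{eq:Fbounds}, $f\to\infty$.

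\emph{Lower bound: }
Apply Theorem \ref{th:lower} with $m=\lfloor m^*\rfloor$ and $\xi=\lfloor\ln\Gamma\rfloor$. The expansion is at most $\xi^m\le(\ln\Gamma)^g=\Gamma$. Moreover,
\[
A\ge\frac m{m^*}f-\frac12=(1-o(1))f,\qquad\frac A\xi\le\frac g\xi\to0 .
\]
Hence $\Pi_{\mathrm{cut}}\ge A/(1+2A/\xi)\ge(1-o(1))f$.

\emph{Upper bound: }
If $M\le g$ or $\log k\le g$, then $f=F(M,k)$, and part (a) applies. Otherwise, $m^*=g$ and $f\ge g/2$. Take $B=g/\ln g$, which is $o(f)$. Since $\ln B=(1+o(1))\ln\ln\Gamma$, we have $\lceil\log_B\Gamma\rceil=(1+o(1))g$. The monotonicity of $F(m,k)$ and $F(m,k)/m$ gives $F(\lceil\log_B\Gamma\rceil,k)=(1+o(1))f$. Theorem \ref{th:upper} now yields $\Pi\le(1+o(1))f$. \hfill$\square$

\subsection{A directed network with a polynomial price}\label{ap:directed}
\emph{Proof of Proposition \ref{prop:directed}:}
Fix an integer $n\ge2$ and a number $\xi>1$. The chain has $M=kn$ functions, with $w_i=\xi^i$ and $x_i=1/n$. For $1\le j\le k$ and $1\le b\le n$, write $i(j,b)=(j-1)n+b$. We call a capacity \emph{ample} if it is large enough for the unicast routes described below. The source does no processing, and the rest of the network is as follows.
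\begin{enumerate}
\item For each word $\sigma\in\{1,\dots,n\}^k$, there is a \emph{shared} node $u_\sigma$ of capacity $n^{-k}$ that can run every function.
\item For each $\sigma$, there is a path $s\to a_{\sigma,1}\to\dots\to a_{\sigma,M}\to u_\sigma$ of ample links. Node $a_{\sigma,i}$ can run only function $i$ and has capacity $n^{-k-1}$.
\item There is a link $u_\sigma\to u_{\sigma'}$ if the two words differ in exactly one position $j$ and $\sigma'_j\in\{1,\sigma_j+1\}$. Its capacity is $w_{i(j,\sigma'_j)-1}$.
\item Destination $d_j$ has an ample link from every $u_\sigma$ with $\sigma_j=n$. It can run exactly the functions $i>jn$, with ample capacity.
\end{enumerate}

\emph{Unicast traffic: }
To serve $d_j$, draw $\sigma$ uniformly. Follow the path to $u_\sigma$, applying the first $(j-1)n$ functions on the way. Then, for $b=1,\dots,n$, set the $j$-th letter to $b$, move to the corresponding shared node, and apply function $i(j,b)$ there. Finally, move to $d_j$ and apply the remaining functions.

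A shared node runs one function with probability $n^{-(k-1)}$, so its load is $n^{-k}$. Each $a_{\sigma,i}$ has load at most $n^{-k-1}$. A link between shared nodes is crossed at most once, by a stage whose size equals its capacity. Hence $\luni\ge1$.

\emph{Multicast traffic: }
Take a feasible assignment that satisfies the cut conditions at rate $\lambda=\min\{\lcut,1\}$. Fix $j$ and $b$, and let $i=i(j,b)$. Let $S$ consist of $s$, $d_j$, and all nodes $u_\sigma$ and $a_{\sigma,l}$ with $\sigma_j\ge b$. The set $U=\{(u,l):u\in S,\ l\ge i\}$ contains $(d_j,M)$ but not $(s,0)$.

The only links entering $S$ change the $j$-th letter from $b-1$ to $b$. There are at most $n^{k-1}$ of them, each of capacity $w_{i-1}$. Their arcs into $U$ have total rate at most $\eta=n^{k-1}/\xi$. All other arcs into $U$ belong to function $i$, which $d_j$ cannot run. The nodes $a_{\sigma,i}\in S$ run it at total rate at most $(n-b+1)/n$. The shared nodes must therefore run it at rate at least $\lambda-\eta-(n-b+1)/n$.

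The shared nodes have total capacity one. Summing over $j$ and $b$, and writing $y^+=\max\{y,0\}$, we obtain
\[
1\ge\frac kn\sum_{l=1}^n\Big(\lambda-\eta-\frac ln\Big)^+
\ge\frac k2\Big(\Big(\lambda-\eta-\frac1n\Big)^+\Big)^2 .
\]
The second inequality compares the sum with an integral and uses $\lambda\le1$. Thus $\lambda\le\sqrt{2/k}+\eta+1/n$. Choose $n$, and then $\xi$, so that $\eta+1/n<\min\{\delta,1-\sqrt{2/k}\}$. Then $\lambda<1$, so $\lcut=\lambda\le\sqrt{2/k}+\delta$. \hfill$\square$

\end{document}
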